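# Reinforcement Learning Robust to Local Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning with corrupted rewards and transitions, where the adversary is charged only for the corruption that a comparator policy $\pi$ would meet. State-action pairs that $\pi$ does not use may be rewritten in every episode at no cost. Wei, Dann and Zimmert (2022) asked whether local misspecification has such a counterpart for corruption, and whether it can be handled without prior knowledge. We answer both questions for tabular problems. Let $T$ be the number of episodes and $C^\pi$ the total corruption weighted by the occupancy measure of $\pi$. We give a polynomial-time algorithm that knows nothing about the corruption and has regret $\tilde O(\sqrt{T(1+C^\pi)})$ against all $\pi$ simultaneously, up to factors polynomial in the size of the problem. This rate is tight up to $T^\xi$ for every $\xi>0$, even for an oblivious adversary with a known budget. Hence the additive guarantees known for global corruption cannot extend to $C^\pi$. The same algorithm does have regret additive in the unweighted corruption of the pairs that $\pi$ uses.

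## 1 Introduction

Robust online learning distinguishes two adversaries. A *corrupter* changes the environment before the learner acts and pays for the largest change. An *attacker* acts after the learner and pays only where the learner went. Wang et al. (2024) studied the difference in multi-armed bandits. Their lower bound spends the whole budget on hiding the optimal arm when it is pulled. Their defense adds $C/N$ to the confidence radius of an arm pulled $N$ times, and handles an unknown budget $C$ by model selection over geometric guesses.

We use these ideas on a different question, which concerns where corruption should be counted. In Markov decision processes (MDPs), the standard measure is global: each episode is charged for its largest change over all state-action pairs. One irrelevant pair that changes in every episode therefore makes the known bounds linear in $T$. For misspecification, Agarwal et al. (2020) and Zanette et al. (2021) avoid this problem by averaging the error under a comparator policy. Wei et al. (2022) conclude by asking whether corruption has a corresponding local notion, and how to be robust to it without prior knowledge.

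**Episodic MDPs with local corruption.** Consider an MDP with $S$ states in total, $A$ actions and horizon $H$. Let $c_t(x)$ be the change made to the pair $x$ in episode $t$. Let $d^\pi(x)$ be the probability that $\pi$ visits $x$ in the uncorrupted MDP. Wei et al. leave the definition open, and we take the direct analogue of local misspecification:
$$C^\pi:=\sum_{t=1}^T\sum_x d^\pi(x)c_t(x),\qquad\text{in place of the global}\qquad C^\infty:=\sum_{t=1}^T\max_x c_t(x).$$
We always have $C^\pi\le HC^\infty$, and $C^\pi$ can be zero while $C^\infty$ is linear in $T$. The formal model is in §2.

**Contributions.** We determine the exponents of $T$ and $C^\pi$ in the optimal regret. An algorithm for attacks with a known budget serves as the building block.

*Known attack budget case.* In §4 we introduce penalized planning with a wide radius (`PP-WR`). If two widened confidence sets for the same pair are disjoint, their distance certifies that the pair is unreliable, and the planner subtracts a proportional penalty. If the attacker spends at most $C$ on each pair used by $\pi$, and any amount elsewhere, the regret is $\tilde O(\sqrt{H^3S^3AT}+HS^2AC)$.

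*Unknown corruption case.* In §5 we combine $O(\log T)$ copies of `PP-WR`. The resulting algorithm has regret
$$\tilde O\big(\sqrt{H^3S^3AT}+HS\sqrt{ATC^\pi}\big)$$
against every $\pi$. Its regret is also additive in a capped measure $M^\pi\le\sum_x\min\{Td^\pi(x),\sum_tc_t(x)\}$.

*Lower bounds.* In §3 we show that regret $T^{-\xi}\sqrt{TC^\pi}$ is unavoidable with $S,H=O(\log T)$ and constant $A$. The corrupter uses the pairs it controls for free to predict when the learner can reach the reward. It then conceals the reward almost as cheaply as an attacker would.

**Table 1.** Results overview for unknown corruption. Factors polynomial in $S,A,H,\log T$ are omitted.

| Measure | Upper bound | Lower bound |
|---|---|---|
| Global, $C^\infty$ | $\sqrt T+C^\infty$ (Wei et al., 2022) | $\sqrt T+C^\infty$ (Wu et al., 2021) |
| Capped, $M^\pi$ | $\sqrt T+M^\pi$ (Corollary 6) | no occupancy discount is possible (Proposition 3) |
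| Local, $C^\pi$ | $\sqrt{T(1+C^\pi)}$ (Corollary 6) | $T^{-\xi}\sqrt{TC^\pi}$ (Proposition 2) |

*Result separation between misspecification and corruption.* In the global measures, both kinds of error enter the regret linearly. Local misspecification also enters linearly (Agarwal et al., 2020). Local corruption does not: an average of $\epsilon$ per episode can cost about $\sqrt\epsilon$ per episode.

**Extended literature review.** *Robustness against corruption.* The widened radius goes back to Lykouris et al. (2018). Corrupted MDPs were studied by Lykouris et al. (2021), Chen et al. (2021), Wu et al. (2021), Wei et al. (2022) and Jin et al. (2023). All of these bounds charge for corruption off the comparator's path. The misspecification bounds of Li and Yang (2024) average over states, but require the average to be small under every policy.

*Adversarial transitions.* With unrestricted transitions, regret against the best policy is exponential in $H$ (Tian et al., 2021). That proof hides a combination lock in a random sequence of MDPs. Ours does too, but must leave the comparator's transitions untouched. Schlisselberg et al. (2026) restrict the adversary to a few steps of each episode.

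*Worst-case benchmarks.* The closest results compete with a maximin value. Lim et al. (2013) test each pair for stationarity, given known uncertainty sets, and our consistency test is a graded version of this idea. Appel and Kosoy (2025) obtain $\sqrt T$ regret for unknown uncertainty sets with an inefficient algorithm. Liu et al. (2026) obtain $\sqrt T$ regret in uninformed Markov games. Such results essentially cover the case $C=0$ of Theorem 5. However, a maximin benchmark treats a change made once as if it were made in every episode, so one corrupted episode can reduce it to zero.

## 2 Model: MDPs with Local Corruption

The $S$ states form layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_H$, followed by a terminal layer $\mathcal S_{H+1}=\{\bot\}$. Playing a pair $x=(s,a)$ in layer $h$ yields a reward $r\in[0,1]$ and a next state $s'$. We write this *outcome* as
$$y=(r,e_{s'})\in\mathcal Y_h:=[0,1]\times\Delta(\mathcal S_{h+1}).$$
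All norms are $\ell_1$ norms, so $\mathcal Y_h$ has diameter at most $3$. For $y=(r,P)$, put $y[V]:=r+\sum_{s'}P(s')V(s')$. If $0\le V\le H$, then $|y[V]-y'[V]|\le H\|y-y'\|$.

We describe an MDP by its mean outcomes. The unknown *nominal* MDP has means $m(x)\in\mathcal Y_h$. A Markov policy $\pi$ has nominal value $v^\pi$ and nominal occupancy $d^\pi$, with $\sum_xd^\pi(x)=H$. For any $V$ with $V(\bot)=0$, telescoping gives
$$v^\pi-V(s_1)=\sum_{x=(s,a)}d^\pi(x)\big(m(x)[V]-V(s)\big).\tag{1}$$

> **Procedure: Episode $t$ under corruption**
> 1. The adversary, knowing the past, chooses an MDP with means $m_t$.
> 2. The learner chooses a policy using fresh private randomness.
> 3. The learner plays one episode in that MDP, observes the trajectory, and collects total reward $R_t$.

We set $c_t(x):=\|m_t(x)-m(x)\|$. We also let $u_t(x)\le1$ be the largest probability with which any policy visits $x$ in the MDP of episode $t$.

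**Regret objective.** The regret against $\pi$ is
$$\mathrm{Reg}_T(\pi):=Tv^\pi-\sum_{t=1}^TR_t.$$
The learner has to be credited with the rewards it actually collects. To see why, take two arms with nominal rewards $0$ and $1$, and corrupt the bad arm so that it always pays $1$. The good arm has no local corruption, yet it cannot be identified.

Let $v_t^\pi$ be the value of $\pi$ under $m_t$. Applying (1) to the value function of $\pi$ under $m_t$ gives $\sum_t|v_t^\pi-v^\pi|\le HC^\pi$. So our regret is within $HC^\pi$ of $\sum_t(v_t^\pi-R_t)$, the regret used for adversarial MDPs.

**Comparison between corruption and attack models.** Under *attack*, each outcome is drawn from the nominal MDP. The adversary then sees the pair and the outcome, and may replace the outcome. The learner collects the replaced reward and continues from the replaced state. In this model $c_t(x)$ denotes the norm of the replacement minus the original, or zero if $x$ is not visited, and we set $u_t(x):=1$.

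In both models, we define the *residual error* of $x$ at budget $C\ge 0$ by
$$\epsilon_C(x):=\min\Big\{b\ge0:\ \sum_{t=1}^Tu_t(x)\big(c_t(x)-b\big)_+\le C\Big\}\in[0,3].\tag{2}$$
This is the per-episode error that remains once $C$ units have been forgiven. It vanishes if $C(x):=\sum_tu_t(x)c_t(x)$ is at most $C$. The capped measure in Table 1 is
$$M^\pi:=\sum_x\min\{Td^\pi(x),\,C(x)\}.$$

## 3 Lower Bounds

We first give the construction and then derive its consequences for additive bounds. The proofs are in Appendix A.

### 3.1 A General Lower Bound

**Theorem 1.** For every $\xi\in(0,\frac12]$ there are constants $A$ and $T_0$ with the following property. Let $T\ge T_0$ and $d\in[1/T,1)$, and fix any learner. There exist a nominal MDP with $A$ actions and $S,H\le2\log_2T$, an optimal policy $\pi^*$, and a fixed sequence $m_1,\dots,m_T$ such that:

1. Among the pairs used by $\pi^*$, at most one pair $x^*$ is corrupted. It satisfies $d^{\pi^*}(x^*)=d$ and $\sum_tc_t(x^*)\le T^{1+2\xi}d$.
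2. $\mathbb E[\mathrm{Reg}_T(\pi^*)]\ge Td/2$.

An attacker can hide a reward that is reached with probability $d$ at cost $Td$, by paying only upon arrival. A corrupter must commit beforehand, so it would seem to need to pay in all $T$ episodes. However, it can draw the transitions of the wrong actions in advance, free of local charge. A learner who has not found $\pi^*$ plays mostly wrong actions. The corrupter therefore knows the few episodes in which that learner might arrive.

**Proposition 2.** With $\xi,A,T$ as in Theorem 1, let $C\in[1,T]$. Every learner, even one that knows $C$, has an instance of the above size with
$$C^{\pi^*}\le C\qquad\text{and}\qquad\mathbb E[\mathrm{Reg}_T(\pi^*)]\ge\tfrac12T^{-\xi}\sqrt{TC}.$$

### 3.2 Lower Bounds for Additive Guarantees

**Proposition 3 (Achievable additive bounds).** Let $P$ be any polynomial in $S,A,H,\log T$.

1. Suppose a learner guarantees $\mathbb E[\mathrm{Reg}_T(\pi^*)]\le P\cdot\big(T^\alpha+(C^{\pi^*})^\nu\big)$, where $\alpha\in[\frac12,1)$ and $\nu>0$. Then $\alpha>\frac12$ and $\nu\ge\frac{\alpha}{2\alpha-1}$.
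2. For no $\kappa>0$ can a learner guarantee $\mathbb E[\mathrm{Reg}_T(\pi^*)]\le P\cdot\big(\sqrt T+\sum_xd^{\pi^*}(x)^\kappa\sum_tc_t(x)\big)$.

In particular, a term linear in $C^{\pi^*}$ cannot be combined with any sublinear power of $T$.

## 4 An Algorithm with Known Attack Budget

The radius $\sqrt{\beta/N}+C/N$ is valid for the pairs whose attack stays within $C$. We do not know which pairs these are, and the others may have no stable mean. The algorithm therefore compares each pair with its own past. It stores a center $\mu(x)$, a radius $\rho(x)$, and a penalty $b(x)$ that records the inconsistency found so far.

For use in §5, each episode comes with a weight $\omega_t\ge0$. An episode with positive weight must be played with the proposed policy. In this section $\omega_t=1$ and $B=C$, so $\hat\rho$ below is exactly the widened radius.

> **Algorithm 1. `PP-WR`: Penalized Planning with Wide Radius**
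>
> **Input:** budget $B\ge0$, parameter $\beta\ge1$, number of episodes $T$.
>
> **Initialize:** for each pair $x$ in layer $h$, take any $\mu(x)\in\mathcal Y_h$, and set $\rho(x)=3$, $b(x)=1/T$.
>
> Repeat the following phase until $T$ episodes have passed.
>
> 1. Set $V(\bot)=0$. For $h=H,\dots,1$ and all pairs in layer $h$, set
> $$Q(x)=\mathrm{clip}_{[0,H-h+1]}\big(\mu(x)[V]+H\rho(x)-4Hb(x)\big),\qquad V(s)=\max_aQ(s,a).$$
> Propose a fixed deterministic greedy policy throughout the phase. Reset all $n(x),q(x),Y(x)$ to zero.
> 2. After episode $t$, for each visited pair $x$ with outcome $y$, add $\omega_t$ to $n(x)$, $\omega_t^2$ to $q(x)$, and $\omega_ty$ to $Y(x)$. For each pair with $n>0$, compute
> $$\hat\mu=\frac Yn,\qquad\hat\rho=\frac{\sqrt{\beta q}+B}{n},\qquad\hat b=\frac{\|\hat\mu-\mu\|-\rho-\hat\rho}{2}.$$
> 3. End the phase as soon as some pair has $\hat b\ge2b$ or $\hat\rho\le\rho/2$. Then set $b\gets\hat b$ for the pairs meeting the first condition, and $(\mu,\rho)\gets(\hat\mu,\hat\rho)$ for those meeting the second.

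For a confidence level $\delta\in(0,1)$, we use the following parameters throughout:
$$J=\lceil\log_2(6T)\rceil,\quad\iota=\ln\frac{11J^2SAT}{\delta},\quad\beta=9(S+\iota),\quad K=2SAJ,\quad D=6\sqrt{\beta KSH}.$$
Thus $HKS=\tilde O(HS^2A)$ and $HD\sqrt T=\tilde O(\sqrt{H^3S^3AT})$.

**Theorem 4.** Run Algorithm 1 with $B=C$ and unit weights against any attacker. With probability at least $1-\delta$, for all $\pi$,
$$\mathrm{Reg}_T(\pi)\le5HT\sum_xd^\pi(x)\epsilon_C(x)+6HKSC+2HD\sqrt T.$$
The first term is zero if the attacker spends at most $C$ on each pair used by $\pi$.

The proof, in Appendix B, has two parts. The first shows that the learner collects almost the value it plans for. This holds for every sequence of outcomes, so pairs off the comparator's path need no assumption. The second shows that the planned value is almost $v^\pi$, with an error that involves only the pairs used by $\pi$.

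## 5 An Algorithm with Unknown Corruption

Against an attacker, $\sqrt T+C$ regret with unknown $C$ is impossible even in bandits (see Wang et al., 2024, §3.2). A corrupter, however, cannot see which of several algorithms is about to act.

Following Wang et al., we run one copy of the base algorithm for each geometric guess of the budget. The master is a version of EXP3.P (Auer et al., 2002). Its bias term pays for the variance that importance weighting adds to each copy, an idea from Agarwal et al. (2017) and Foster et al. (2020).

> **Algorithm 2. `MS-PP-WR`: Model Selection over `PP-WR`**
>
> **Input:** $T,\delta$.
>
> **Initialize:** $\gamma=\min\{D/\sqrt T,\,1/(2J)\}$. For $j=1,\dots,J$, set $L_j=0$ and start a copy of Algorithm 1 with budget $B_j=2^j+3\iota/\gamma$.
>
> In episode $t$:
>
> 1. Set $p_{t,j}\propto e^{-\gamma L_j}$ and $w_{t,j}=(1-J\gamma)p_{t,j}+\gamma$.
> 2. Draw $j_t\sim w_t$, play the policy of copy $j_t$, and set $\ell_t=1-R_t/H$.
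> 3. Give each copy $j$ the trajectory with weight $\omega_{t,j}=\mathbf 1\{j_t=j\}/w_{t,j}$.
> 4. Add $\hat\ell_{t,j}=\omega_{t,j}\ell_t-2\gamma/w_{t,j}$ to each $L_j$.

Each copy performs at most $K$ backward inductions (Lemma 8), so the running time is polynomial.

**Theorem 5.** Under any adaptive corruption, with probability at least $1-\delta$, Algorithm 2 satisfies, for all $\pi$ and all $C\ge0$ simultaneously,
$$\mathrm{Reg}_T(\pi)\le5HT\sum_xd^\pi(x)\epsilon_C(x)+24HKSC+16HJD\sqrt T.$$

The bound splits the corruption in hindsight into two parts. A persistent part is charged like local misspecification, and the remainder is charged additively.

**Corollary 6.** On the same event, for all $\pi$,
$$\mathrm{Reg}_T(\pi)\le\tilde O\Big(\sqrt{H^3S^3AT}+\min\big\{HS\sqrt{ATC^\pi},\ HS^2A\,M^\pi,\ HS^2A\,C^\infty\big\}\Big).$$

Both results are proved in Appendix C.

**Remark 7 (Tightness).** The first term of the minimum matches Proposition 2. For $\alpha>\frac12$, Young's inequality gives $\sqrt{TC}\le T^\alpha+C^{\alpha/(2\alpha-1)}$, so one algorithm attains the entire frontier of Proposition 3(1). The second term gives an additive bound in the unweighted corruption of the pairs that $\pi$ uses, and Proposition 3(2) shows that no power of the occupancy can be inserted as a weight. We do not claim that the polynomial factors are optimal. In the global measure $C^\infty$, our leading terms are larger than those of Wei et al. (2022) by a factor of $S$, ignoring powers of $H$.

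**Conclusion Remark.** Corruption has a local form, and it can be handled in polynomial time without prior knowledge. Its price is $\sqrt{TC^\pi}$, because control of the pairs off the comparator's path lets a corrupter imitate an attacker. The optimal dependence on $S$, $A$ and $H$ remains open, as does the removal of the factor $T^\xi$.

## A Proofs for Lower Bounds

**Proof of Theorem 1.** Set
$$k=\lfloor\xi\log_2T\rfloor-1,\qquad i=\lfloor\xi k\rfloor,\qquad A=\lceil2^{3/\xi^2}\rceil,\qquad\theta=d^{1/k}.$$
We have $2^{k+1}\le T^\xi$. For large $T$ we also have $k\ge\frac23\xi\log_2T$, and hence
$$A^{i+1}\ge2^{3k/\xi}\ge T^2\ge4\cdot2^kT.\tag{3}$$

*The nominal MDP.* Let $H=k+1$. Layer $h$ has a live state $z_h$ and, for $h\ge2$, a dead state. Dead states lead to dead states until the episode ends. Draw $a^*$ uniformly from $[A]^k$. For $h\le k$, action $a_h^*$ leads from $z_h$ to $z_{h+1}$ with probability $\theta$, and otherwise to the dead state. All other actions lead to the dead state.

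Every action at $z_{k+1}$ pays $1$, and all other rewards are zero. Let $\pi^*$ be a deterministic policy that follows $a^*$, and let $x^*$ be its pair at $z_{k+1}$. Then $\pi^*$ is optimal and $v^{\pi^*}=d^{\pi^*}(x^*)=d$.

*The corruption.* Draw independent Bernoulli$(\theta)$ bits $Z_{t,h}$ for $t\le T$ and $h\le k$. Episode $t$ differs from the nominal MDP in two ways.

- Every action $a\ne a_h^*$ at $z_h$ leads to $z_{h+1}$ if $Z_{t,h}=1$, and to the dead state otherwise.
- If at most $i$ of the bits $Z_{t,1},\dots,Z_{t,k}$ are zero, all rewards at $z_{k+1}$ become zero.

Only the second change affects a pair used by $\pi^*$. Let $N=\sum_tc_t(x^*)$ be the number of episodes in which it occurs. Since $d\ge1/T$,
$$\mathbb E[N]\le T\binom ki\theta^{k-i}\le T2^kd^{1-\xi}\le\tfrac12T^{1+2\xi}d.\tag{4}$$

*The learner's reward.* Condition on the learner's random seed. The history before episode $t$ then determines the actions $a_t\in[A]^k$ that it would play along the live path. Call the episode *informed* if $a_t$ agrees with $a^*$ in more than $i$ positions.

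The bits of episode $t$ are independent of the past. So whatever the learner plays, it survives each step with conditional probability $\theta$. Suppose it reaches $z_{k+1}$ in an uninformed episode. Then $Z_{t,h}=1$ at each of the at least $k-i$ positions where $a_t$ and $a^*$ disagree, and the reward is zero.

An uninformed episode therefore has the same law as in the *blank* MDP, in which every action survives with probability $\theta$ and every reward is zero. The two processes can be coupled until the first informed episode. In the blank MDP, the sequences $a_t$ are independent of $a^*$. By (3),
$$\Pr(\text{some episode is informed})\le T\binom k{i+1}A^{-(i+1)}\le\tfrac14.$$
Given the past, an informed episode has expected reward at most $d$. Hence $\mathbb E[\sum_tR_t]\le Td/4$.

*Fixing the instance.* Let $F=\mathbb E[\sum_tR_t\mid a^*,Z]$. By Markov's inequality and (4), each of the events $F>Td/2$ and $N>T^{1+2\xi}d$ has probability strictly below $\frac12$. Any realization of $(a^*,Z)$ outside both events gives the required instance. ∎

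**Proof of Proposition 2.** Apply Theorem 1 with $d=T^{-\xi}\sqrt{C/T}\in[1/T,1)$. Then $C^{\pi^*}\le T^{1+2\xi}d^2=C$, and $Td/2=\frac12T^{-\xi}\sqrt{TC}$. ∎

**Proof of Proposition 3.** For fixed $\xi$, the factor $P$ is polylogarithmic in $T$ on the instances above.

For part 1, take $z\in(2\alpha-1,1]$ and $C=T^z$. Proposition 2 gives $\frac{1+z}2-\xi\le\max\{\alpha,\nu z\}$ for every $\xi\in(0,\frac12]$. Since $\frac{1+z}2>\alpha$, it follows that $\nu\ge\frac{1+z}{2z}$. Now let $z\downarrow2\alpha-1$. The limit is infinite if $\alpha=\frac12$, and equals $\frac\alpha{2\alpha-1}$ otherwise.

For part 2, take $d=T^{-1/4}$ and $\xi<\kappa/8$ in Theorem 1. The expected regret is at least $T^{3/4}/2$. The claimed bound is at most $P\cdot(\sqrt T+T^{3/4+2\xi-\kappa/4})=o(T^{3/4})$. ∎

## B Proofs for the Upper Bound with Known Attack

We prove three lemmas for general weights. Write $V_t$ for the function $V$ in force in episode $t$, and $\mathbf 1_t(x)$ for the indicator that episode $t$ visits $x$. The count of phases below is the usual doubling argument (Jaksch et al., 2010).

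**Lemma 8 (The planned value is collected).** For any outcomes and any nonnegative weights, Algorithm 1 has at most $K$ phases, and
$$\sum_t\omega_t\big(V_t(s_1)-R_t\big)\le6HKSB+HD\Big(\sum_t\omega_t^2\Big)^{1/2}.$$

*Proof.* By Cauchy–Schwarz, $n\le\sqrt{Tq}$, so $\hat\rho\ge1/\sqrt T$. Each replacement at least halves $\rho(x)$, so there are at most $\log_2(3\sqrt T)\le J-1$ replacements. Likewise $\hat b\le3/2$, so $b(x)$ is replaced at most $\log_2(3T/2)\le J-1$ times. Every completed phase makes a replacement. The number of phases is thus at most $1+2SA(J-1)\le K$.

Fix a phase. An episode with positive weight follows the greedy policy, so its pairs $x_h$ and outcomes $y_h$ satisfy
$$V(s_1)-R_t=\sum_{h=1}^H\big(Q(x_h)-y_h[V]\big).$$
The phase therefore contributes $\sum_xG(x)$, where $G(x)=n(x)Q(x)-Y(x)[V]$.

Consider the statistics of $x$ just before the last episode of the phase. If $n=0$ or $Q=0$, then $G\le0$. Otherwise $Q\le\mu[V]+H\rho-4Hb$. Neither stopping condition holds yet, so $\rho<2\hat\rho$ and $\|\hat\mu-\mu\|<\rho+\hat\rho+4b$. Hence
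$$G\le Hn\big(\|\hat\mu-\mu\|+\rho-4b\big)\le Hn(2\rho+\hat\rho)\le5Hn\hat\rho=5H\big(\sqrt{\beta q}+B\big).$$
If the last episode visits $x$, it adds at most $H\omega_t\le H\sqrt q$, where $q$ now has its final value. At the end of the phase we thus have $G(x)\le6H(\sqrt{\beta q(x)}+B)$.

The policy is deterministic, so at most $S$ pairs have $n>0$ in a phase. Over all phases there are at most $KS$ nonzero terms, and their values of $q$ sum to $H\sum_t\omega_t^2$. Cauchy–Schwarz completes the proof. ∎

**Lemma 9 (Local optimism).** Suppose that numbers $\epsilon(x)\ge1/T$ satisfy
$$\|\hat\mu(x)-m(x)\|\le\hat\rho(x)+\epsilon(x)\quad\text{whenever }n(x)>0.\tag{5}$$
Then $V_t(s_1)\ge v^\pi-5H\sum_xd^\pi(x)\epsilon(x)$ for all $t$ and $\pi$.

*Proof.* The stored values always satisfy $\|\mu-m\|\le\rho+\epsilon$. This holds initially because $\rho=3$, and afterwards by (5). The triangle inequality then gives $\hat b\le\epsilon$, so $b\le\epsilon$ at all times. Consequently,
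$$\mu[V]+H\rho-4Hb\ge m[V]-5H\epsilon.$$
In layer $h$ we have $m[V]\le H-h+1$, so clipping preserves this inequality. Thus $V(s)\ge Q(x)\ge m(x)[V]-5H\epsilon(x)$ for every $x=(s,a)$. Substitute this into (1). ∎

For a visited pair, let $\zeta_t(x)$ be the sampling noise. Under corruption, it is the outcome minus $m_t(x)$. Under attack, it is the original outcome minus $m(x)$.

**Lemma 10 (Noise).** Suppose that each $\omega_t\in\{0\}\cup[1,\sqrt T]$ is determined before the outcomes of episode $t$ are drawn. With probability at least $1-4JSATe^{-\iota}$, for every $x$ and every interval $I$ of episodes,
$$\Big\|\sum_{t\in I}\omega_t\mathbf 1_t(x)\zeta_t(x)\Big\|\le\sqrt{\beta q_I},\qquad q_I:=\sum_{t\in I}\omega_t^2\mathbf 1_t(x).$$

*Proof.* Fix $x$, the first episode of $I$, a sign vector $\sigma$, and $i\in\{0,\dots,2J-1\}$. Put
$$\Lambda=S+\iota,\qquad\lambda=\sqrt{\Lambda2^{-i}},\qquad X_I=\sum_{t\in I}\omega_t\mathbf 1_t(x)\langle\sigma,\zeta_t(x)\rangle.$$
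Given everything before the outcome is drawn, $\langle\sigma,\zeta_t(x)\rangle$ is centered and lies in an interval of length $3$. By Hoeffding's lemma, $\exp(\lambda X_I-9\lambda^2q_I/8)$ is a supermartingale in the right endpoint of $I$. By Ville's inequality, with probability at least $1-e^{-\Lambda}$,
$$X_I\le\Lambda/\lambda+9\lambda q_I/8\quad\text{for all right endpoints}.$$
There are at most $2^{S+1}$ sign vectors. A union bound over all choices costs at most $SA\cdot T\cdot2^{S+1}\cdot2J\cdot e^{-\Lambda}\le4JSATe^{-\iota}$.

The case $q_I=0$ is trivial. Otherwise $1\le q_I\le T^2$, and we take $i=\lceil\log_2q_I\rceil$. This gives $X_I\le(\sqrt2+9/8)\sqrt{\Lambda q_I}\le\sqrt{\beta q_I}$. Maximize over $\sigma$. ∎

**Proof of Theorem 4.** Work on the event of Lemma 10, which has probability at least $1-\delta$. By (2), the attacker's changes over any $n$ visits to $x$ have total norm at most $n\epsilon_C(x)+C$. Hence (5) holds with $\epsilon=\epsilon_C+1/T$. Lemmas 8 and 9 give
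$$\mathrm{Reg}_T(\pi)\le5HT\sum_xd^\pi(x)\epsilon_C(x)+5H^2+6HKSC+HD\sqrt T.$$
Finally, $S\ge H$ implies $D\ge5H$, so $5H^2\le HD\sqrt T$. ∎

## C Proofs for the Upper Bounds with Unknown Corruption

**Proof of Theorem 5.** If $D/\sqrt T>1/(2J)$, the claimed bound exceeds $HT$ and holds trivially. So assume $\gamma=D/\sqrt T\le1/(2J)$. Every nonzero weight then lies in $[1,1/\gamma]\subseteq[1,\sqrt T]$. Define
$$\Omega_j=\sum_t\frac1{w_{t,j}},\qquad W_t=\sum_j\omega_{t,j}.$$

*Step 1: concentration.* Let $\mathbb E_t$ condition on the past and on the MDP chosen for episode $t$. For adapted $X_t\in[0,M]$ we have $\mathbb E_te^{X_t/M}\le e^{2\mathbb E_tX_t/M}$. By Markov's inequality, $\sum_tX_t\le2\sum_t\mathbb E_tX_t+M\iota$ except with probability $e^{-\iota}$.

The corruption is chosen before $j_t$ is drawn, so $\mathbb E_t[\omega_{t,j}\mathbf 1_t(x)]\le u_t(x)$. For all $j$, all $x$ and all $b\in\{0,1/T,\dots,3\}$, we obtain
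$$\sum_t\omega_{t,j}\mathbf 1_t(x)(c_t(x)-b)_+\le2\sum_tu_t(x)(c_t(x)-b)_++\frac{3\iota}\gamma,\tag{6}$$
$$\sum_t\omega_{t,j}^2\le2\Omega_j+\frac\iota{\gamma^2},\qquad\sum_tW_t\le2JT+\frac\iota\gamma.\tag{7}$$
Since $\gamma\omega_{t,j}\le1$, we also have $\mathbb E_te^{\gamma\omega_{t,j}}\le\exp(\gamma+\gamma^2/w_{t,j})$. In the same way,
$$\sum_t\omega_{t,j}\le T+\gamma\Omega_j+\frac\iota\gamma.\tag{8}$$
We further require the event of Lemma 10 for every copy. The total failure probability is at most
$$\big(4J^2SAT+JSA(3T+1)+2J+1\big)e^{-\iota}\le\delta.$$
None of these events depends on $\pi$ or $C$. Assume that they all hold.

*Step 2: the copy with the right budget.* Fix $\pi$ and $C$. Since $\epsilon_{3T}=0$, we may assume $C\le3T$. Let $j\ge1$ be minimal with $2^j\ge2C$. Then $j\le J$ and $2^j\le4C+2$.

Let $\epsilon(x)$ be the smallest positive multiple of $1/T$ that is at least $\epsilon_C(x)$. By Lemma 10, (2) and (6), the statistics of copy $j$ always satisfy
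$$n\|\hat\mu-m\|\le\sqrt{\beta q}+n\epsilon+2C+3\iota/\gamma\le n(\hat\rho+\epsilon).$$
By Lemma 9, this copy always plans a value of at least
$$v:=v^\pi-5H\sum_xd^\pi(x)\epsilon(x).$$
We will show that
$$Tv-\sum_tR_t\le24HKSC+15HJD\sqrt T.\tag{9}$$
This implies the theorem, because $\epsilon\le\epsilon_C+1/T$ and $5H^2\le HJD\sqrt T$.

Inequality (9) is trivial if $v\le0$. Otherwise, let $\ell^*=1-v/H\in[0,1]$. By Lemma 8, (7), and the inequality $D\sqrt{2\Omega_j}\le\gamma\Omega_j+D^2/(2\gamma)$,
$$\sum_t\omega_{t,j}(\ell_t-\ell^*)\le6KSB_j+\gamma\Omega_j+\frac{D^2/2+D\sqrt\iota}{\gamma}.$$
Adding $\ell^*$ times (8) contributes at most one more $\gamma\Omega_j$. The bias in $\hat\ell_{t,j}$ sums to $-2\gamma\Omega_j$ and cancels both terms. Hence
$$\sum_t\hat\ell_{t,j}\le T\ell^*+6KSB_j+\frac{D^2/2+D\sqrt\iota+\iota}{\gamma}.\tag{10}$$

*Step 3: the master.* We have $\gamma\hat\ell_{t,i}\ge-2\gamma\ge-1$. Apply $e^{-z}\le1-z+z^2$, valid for $z\ge-1$, to the potential $\ln\sum_ie^{-\gamma L_i}$. This gives the standard bound
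$$\sum_t\langle p_t,\hat\ell_t\rangle\le\sum_t\hat\ell_{t,j}+\frac{\ln J}\gamma+\gamma\sum_t\sum_ip_{t,i}\hat\ell_{t,i}^2.$$
We also have $p_{t,i}\le2w_{t,i}$, $w_{t,i}\le p_{t,i}+\gamma$ and $\hat\ell_{t,i}^2\le\omega_{t,i}^2+4$. Therefore
$$\sum_ip_{t,i}\hat\ell_{t,i}^2\le2W_t+4,\qquad\ell_t=\sum_iw_{t,i}\omega_{t,i}\ell_t\le\langle p_t,\hat\ell_t\rangle+4\gamma J+\gamma W_t.$$
Using (7) and $\ln J\le\iota$, we get
$$\sum_t\ell_t\le\sum_t\hat\ell_{t,j}+\frac\iota\gamma+14\gamma JT+3\iota.\tag{11}$$

*Step 4: combining the bounds.* Substitute (10) into (11), and use $B_j\le4C+2+3\iota/\gamma$ and $\gamma\le1\le\iota$. This yields
$$\sum_t\ell_t-T\ell^*\le24KSC+14\gamma JT+\frac{35KS\iota+D\sqrt\iota+D^2/2}{\gamma}.$$
Since $D^2\ge324KS\iota$, the last numerator is at most $D^2$. With $\gamma=D/\sqrt T$, the right side is at most $24KSC+15JD\sqrt T$. Multiplying by $H$ gives (9). ∎

**Proof of Corollary 6.** By (2), $\epsilon_C(x)\le3\cdot\mathbf 1\{C(x)>C\}$. We make three choices of $C$ in Theorem 5.

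*Local measure.* For $C>0$ we have
$$\sum_xd^\pi(x)\epsilon_C(x)\le\frac3C\sum_xd^\pi(x)C(x)\le\frac{3C^\pi}C.$$
The first two terms of Theorem 5 are then at most $15HTC^\pi/C+24HKSC$. The infimum over $C>0$ is $2H\sqrt{360KSTC^\pi}=\tilde O(HS\sqrt{ATC^\pi})$.

*Capped measure.* Take $C=M^\pi$. If $C(x)>M^\pi$, then the term of $x$ in the sum defining $M^\pi$ must equal $Td^\pi(x)$. Hence $T\sum_xd^\pi(x)\epsilon_C(x)\le3M^\pi$, and the first two terms are at most $(15H+24HKS)M^\pi$.

*Global measure.* Take $C=C^\infty$. Then $\epsilon_C(x)=0$ for every $x$. ∎
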